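\documentclass[letterpaper,12pt,onecolumn]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tJ}{\mathsf{J}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\hfill$\bullet$\par\medskip}

\begin{document}

\title{A Single-Node Test for Covariance Signs and Mean-Field Bounds in Stochastic Compartmental Spreading Processes}
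\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a Markovian compartmental spreading process has the covariance signs of the $SIS$ process, in which infectious states are non-negatively correlated with each other and non-positively correlated with susceptible states. We assume independent initial states and a cap on the infection pressure at each node. We show that the signs hold on every network respecting the caps if each node has one infectious compartment and, when isolated under its maximal pressure, passes a sign test on finitely many impulse responses. Conversely, any other node violates the signs in a network of at most three nodes, the rest of which pass the test. When all nodes pass, the mean-field approximation bounds the infection probabilities from above for all time. No ordering of the compartments is needed, and the results cover non-attractive processes with sufficiently short latent and immune periods. For $SIRS$ with recovery rate $\delta$, immunity loss rate $\gamma$ and cap $B$, the test is exactly $\sqrt{\gamma}\geq\sqrt{B}+\sqrt{\delta}$. We also find its exact form for $SEIRS$ with phase-type latent and immune periods, started from susceptible and infectious nodes.
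\end{abstract}

\section{Introduction}
\subsection{Motivation, Background, and Contributions}

Interventions against an epidemic on a network are usually designed on a mean-field model, because the exact Markov process has exponentially many states. Such a design comes with a guarantee if the mean-field model errs on the safe side. For the Susceptible-Infected-Susceptible ($SIS$) process it does, because the covariances which it discards have a known sign.

Watkins, Nowzari, Preciado and Pappas \cite{WNPP} built deterministic bounding systems for general compartmental processes from the Fr\'echet inequalities, and sharpened them where covariance signs are known. They left open how to determine those signs. The difficulty appears once a model has an immune or a latent period. An additional infection can then leave a node immune, or not yet infectious, at a time when it would otherwise have spread the disease, and the usual monotone coupling breaks down.

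We show that the signs survive on an exactly described set of rates. Once the pressure on each node is capped, the question for all networks reduces to a question about one node.

\paragraph*{Literature Review}
The classical tool is the theorem of Harris \cite{Harris77}: a Markov process which preserves a partial order (an \emph{attractive} process), and which jumps only between comparable states, preserves positive correlations. Liggett \cite{Liggett} proved a converse for two-state spin systems, and Foxall \cite{FoxallAdd} treated additive multi-type models. For $SIS$, positive correlations imply that the mean-field model of \cite{VOK} is an upper bound \cite{CVM,SimonKiss}. A corresponding claim for $SIR$ in \cite{CVM} was challenged in \cite{RRV}.

Processes with immunity or latency lack the usual monotonicity \cite{Tzioufas,FoxallSEIS}, and recent work on $SIRS$ avoids the problem by passing to an auxiliary monotone process \cite{LamNguyen}. Ottaviano and Bonaccorsi \cite[Eq.~(13)]{OB} conjectured that susceptible and infected states are non-positively correlated in $SIRS$ with vaccination, and that the mean-field model is an upper bound. The Fr\'echet closures of \cite{WNPP,WNP} need no covariance information, but must allow for the worst case. The estimates of \cite{KH} control the size of the mean-field error on finite horizons when edges are weak, but not its sign.

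Our proofs borrow several ideas. Describing a sign-definite impulse response by an invariant cone is standard for positive systems \cite{OMK}, and interconnections of deterministic monotone systems are studied in \cite{AngeliSontag}. Our expansion in product functions is a relative of contact process duality. The closest recent work in this spirit is that of G{\l}uchowski and Menz \cite{GM}, who obtain positive expansions for certain non-monotone two-state systems and use them to prove ergodicity. We also use the filter of a chain observed without noise \cite{CF}, and an intertwining in the style of \cite{RogersPitman}. The last step of our covariance proof is the argument of Harris, applied to the filter in place of the process.

\paragraph*{Statement of Contributions}
We introduce two tests, (T1) and (T2), on a single node held at its pressure cap. The second includes the requirements that only one compartment transmits and that the initial compartments are suitable. For finite networks with independent initial states, we prove the following.
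\begin{enumerate}
\item If all nodes pass (T1), infection probabilities are monotone in the transmission rates (Theorem~\ref{thm:compare}).
\item If all nodes pass both tests, the $SIS$ covariance signs hold on every directed, weighted, time-varying network respecting the caps (Theorem~\ref{thm:cov}). Both tests are necessary when nodes may differ from one another and each infectious compartment has its own weights (Theorem~\ref{thm:converse}). This answers the question of \cite{WNPP} for this sign pattern and this class of networks.
\item Under both tests, the mean-field model is the first member of a nested family of bounding systems which ends at the exact process (Theorem~\ref{thm:bound}). Test (T1) is necessary for the mean-field bound.
\item We evaluate the tests exactly for $SIRS$ with vaccination and for $SEIRS$ with phase-type latent and immune periods, and give sufficient conditions for $SEIV$ with one transmitting compartment (Section~\ref{sec:app}). This proves the conjecture of \cite{OB} on an explicit range of rates. Outside that range, a modified mean-field model still bounds the $SIRS$ infection probabilities.
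\end{enumerate}
To our knowledge, these are the first covariance inequalities and mean-field bounds for non-attractive $SIRS$ and $SEIS$ processes on general graphs.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph*{Dynamical systems}
Functions on a finite set are column vectors, and signed measures are row vectors. We write $\one$ for the constant function, $\one_c$ for the indicator of $c$, and $\ee_c$ for the unit mass at $c$. Time-varying coefficients are bounded and piecewise continuous.

We use the following \emph{invariance principle}. Let $\Gamma$ be a closed convex cone in a finite-dimensional space. Suppose that, for all $t\ge0$, the linear maps $e^{tA}$ and $W(t)$ preserve $\Gamma$ and $w(t)\in\Gamma$. Then a solution of $\dot z=Az+W(t)z+w(t)$ which starts in $\Gamma$ stays in $\Gamma$. Indeed, the Picard iterates of
\[
z(t)=e^{tA}z(0)+\int_0^te^{(t-s)A}\big(W(s)z(s)+w(s)\big)\,ds,
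\]
started from zero, all lie in $\Gamma$.

\paragraph*{Probability}
Two non-increasing functions of independent Bernoulli variables have non-negative covariance \cite{Harris60}. Bounded martingales $M,M'$ with paths of finite variation and jumps $\Delta M,\Delta M'$ satisfy
\begin{equation}\label{eq:mart}
\Cov(M_t,M'_t)=\Cov(M_0,M'_0)+\E\sum_{0<s\le t}\Delta M_s\,\Delta M'_s .
\end{equation}
A \emph{phase-type} time is the almost surely finite absorption time of a finite Markov chain. Its Laplace transform is rational. If the Laplace transform of a non-negative function has a finite abscissa of convergence, then it is singular at that real point \cite[Ch.~II, Thm.~5b]{Widder}.

\section{Compartmental Spreading Process Model}

\subsection{Spreading Process Construction}

A \emph{node} consists of:
\begin{itemize}
\item a finite set $\cC$ of compartments, and a generator $Q$ of internal transitions;
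\item a set $\cE$ of external transitions $\tau=(c\to c')$, $c\neq c'$, each with a \emph{cap} $B^\tau>0$;
\item a non-empty set $\cA\subseteq\cC$ of \emph{affectors}, or infectious compartments;
\item a set $\cC^0\subseteq\cC$ of permitted initial compartments.
\end{itemize}
We let $\cS$ be the set of \emph{susceptible} compartments, meaning those from which an external transition leaves. We assume $\cA\cup\cS\subseteq\cC^0$.

A \emph{network} is a family of nodes $i=1,\dots,n$, not necessarily alike. In configuration $x=(x_1,\dots,x_n)$, the external transition $\tau=(c\to c')$ of a node $i$ with $x_i=c$ fires at rate
\begin{equation}\label{eq:rate}
\lambda_i^\tau(t,x)=b_i^\tau(t)+\sum_{j\ne i}\beta_{ij}^\tau(t,x_j).
\end{equation}
Here $b_i^\tau\geq 0$, the weight $\beta_{ij}^\tau(t,\cdot)\geq0$ vanishes outside $\cA_j$, and the caps are respected:
\begin{equation}\label{eq:cap}
b_i^\tau(t)+\sum_{j\neq i}\max_a\beta_{ij}^\tau(t,a)\le B_i^\tau .
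\end{equation}
The process is $X(t)=(x_i(t))_i$, and its initial states $x_i(0)\in\cC_i^0$ are independent. This is the model of \cite{WNPP}, with time-varying weights allowed. The exogenous pressure $b_i^\tau$ can be viewed as a permanently infectious neighbor. Every process of \cite{WNPP} satisfies \eqref{eq:cap} for some caps.

For $\tau=(c\to c')$ let $N^\tau=\one_c(\ee_c-\ee_{c'})$, so that $N^\tau f=(f(c)-f(c'))\one_c$. A node held at its caps has the generator
\[
\Qb=Q-\sum_\tau B^\tau N^\tau .
\]
With a subscript $i$ marking an operator that acts on coordinate $i$, the generator of $X$ is
\begin{equation}\label{eq:gen}
L_t=\sum_i\Qb_i+\sum_{i,\tau}\big(B_i^\tau-\lambda_i^\tau(t,\cdot)\big)N_i^\tau .
\end{equation}
Write $P_{s,t}F(x)=\E[F(X(t))\mid X(s)=x]$. Let $X'$ be another Markov process on the same configurations, with generator $L'_t$ and the same initial law. Differentiating $\E[P_{s,t}F(X'(s))]$ in $s$ gives
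\begin{equation}\label{eq:duhamel}
\E F(X(t))-\E F(X'(t))=\int_0^t\E\big[\big((L_s-L'_s)P_{s,t}F\big)(X'(s))\big]\,ds .
\end{equation}

\subsection{The Single-Node Tests}

The \emph{mean-field approximation} gives each node a probability vector $\phi_i$, which starts at the law of $x_i(0)$ and follows
\begin{equation}\label{eq:mf}
\dot\phi_i=\phi_i\Big(Q_i-\sum_\tau\Big[b_i^\tau+\sum_{j\neq i}\sum_a\beta_{ij}^\tau(t,a)\phi_j(a)\Big]N_i^\tau\Big).
\end{equation}
For a node, put $\cG=\{\one_a:a\in\cA\}\cup\{-\one_c:c\in\cS\}$. We study the \emph{covariance signs}
\begin{equation}\label{eq:signs}
\Cov\big(g(x_i(t)),\one_a(x_j(t))\big)\ge0\qquad(i\ne j,\ g\in\cG_i,\ a\in\cA_j,\ t\ge0)
\end{equation}
and the \emph{mean-field bound}
\begin{equation}\label{eq:mfbound}
\E\,g(x_i(t))\le\phi_i(t)\,g\qquad(g\in\cG_i,\ t\ge0).
\end{equation}

Consider the perturbations of a node's law which, at the caps, never lower the probability of an affector and never raise that of a susceptible compartment:
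\[
\cD=\{d:\ d\one=0,\ \ d\,e^{t\Qb}g\ge0\ \text{ for all }g\in\cG,\ t\ge0\}.
\]
This is a closed convex cone, and it is preserved by $d\mapsto d\,e^{t\Qb}$. The tests are as follows.

\medskip
\noindent\textbf{(T1)} For every external transition $(c\to c')$, we have $\ee_{c'}-\ee_c\in\cD$.

\smallskip
\noindent\textbf{(T2)} There is a single affector $I$, we have $-\ee_I\Qb\in\cD$, and $\ee_I-\ee_c\in\cD$ for all $c\in\cC^0$.
\medskip

Both tests express an absence of overshoot. Suppose that there is one external transition and that it is the only exit from $S$. Then (T1) says that, for a node started in $S$ and held at its cap, the probability of $S$ falls monotonically while that of each affector rises. The condition $-\ee_I\Qb\in\cD$ says that, for a node started in $I$, the probability of $I$ falls while that of $S$ rises. Taking $t=0$ in (T1) shows that no affector is susceptible.

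\subsection{Comparing Transmission Rates}

In place of the monotone functions used by Harris, we work with the cones
\[
K_i=\{f:\cC_i\to[0,\infty)\ :\ df\le0\ \text{ for all }d\in\cD_i\}.
\]
Let $\cK$ be the closed convex cone generated by the products $\prod_if_i(x_i)$ with $f_i\in K_i$. The cone $K_i$ contains $\one$, the functions $\one_c$ for $c\in\cS_i$, and the functions $\one-\one_a$ for $a\in\cA_i$. Hence $\cK$ contains the indicator that some given nodes are susceptible and some others avoid given affectors. All members of $\cK$ are non-negative.

\begin{lemma}[Invariant Product Cone]\label{lem:cone}
If every node passes (T1), then each $N_i^\tau$ and each $P_{s,t}$ maps $\cK$ into itself.
\end{lemma}

\begin{pf}
Let $f\in K_i$. We check that three operations keep $f$ in $K_i$. First, $e^{t\Qb_i}f\in K_i$, because $e^{t\Qb_i}$ is a stochastic matrix which preserves $\cD_i$. Second, for $\tau=(c\to c')$, test (T1) gives $f(c)\geq f(c')$, so $N_i^\tau f$ is a non-negative multiple of $\one_c\in K_i$. Third, let $h:\cC_i\to[0,1]$ vanish outside $\cA_i$. Then $(1-h)f\geq0$, and for $d\in\cD_i$,
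\[
d\big((1-h)f\big)=df-\sum_{a\in\cA_i}d(a)h(a)f(a)\le0 ,
\]
since $d(a)\ge0$. Thus $(1-h)f\in K_i$.

Now fix $i,\tau,t$. Write $\beta_{ij}^\tau(t,\cdot)=m_jh_j$, where $m_j=\max_a\beta^\tau_{ij}(t,a)$ and $h_j$ is of the form above. Then
\[
B_i^\tau-\lambda_i^\tau(t,x)=\Big(B_i^\tau-b_i^\tau-\sum_{j\ne i}m_j\Big)+\sum_{j\ne i}m_j\big(1-h_j(x_j)\big).
\]
The constant term is non-negative by \eqref{eq:cap}, so multiplication by this function preserves $\cK$. Therefore the second sum in \eqref{eq:gen} preserves $\cK$. The first sum generates the semigroup $\bigotimes_ie^{t\Qb_i}$, which also preserves $\cK$. The invariance principle, applied to the backward equation for $u\mapsto P_{t-u,t}F$, completes the proof.
\end{pf}

The point of \eqref{eq:gen} is that it expands about \emph{maximal} pressure. A neighbor then acts only by failing to be infectious, and multiplication by the indicator of that event preserves the cone.

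\begin{theorem}[Rate Comparison]\label{thm:compare}
Suppose every node passes (T1). Let $X'$ have the same initial law and internal transitions as $X$, and arbitrary external rates $\lambda'(t,x)\geq0$, which need not satisfy \eqref{eq:rate} or \eqref{eq:cap}. If $\lambda'\le\lambda$ everywhere, then $\E F(X'(t))\ge\E F(X(t))$ for all $F\in\cK$ and $t\geq 0$. If $\lambda'\ge\lambda$ everywhere, the reverse inequality holds.
\end{theorem}

\begin{pf}
We have $L_s-L_s'=\sum_{i,\tau}(\lambda_i'^{\,\tau}-\lambda_i^\tau)N_i^\tau$, and $N_i^\tau P_{s,t}F\ge0$ by Lemma~\ref{lem:cone}. Apply \eqref{eq:duhamel}.
\end{pf}

In particular, under (T1) no reduction of contacts, whether scheduled or chosen by state feedback, can raise any infection probability at any time.

\subsection{Establishing Correlations}

Lemma~\ref{lem:cone} does not by itself give a covariance sign. In $SIRS$, the jump $R\to S$ raises some members of $\cK$ and lowers others. However, the other nodes cannot see this jump. We will average over all such hidden transitions, and show that the jumps which remain have a definite direction.

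\begin{theorem}[Covariance Inequality]\label{thm:cov}
Suppose every node passes (T1) and (T2). Let $F,G\in\cK$. Assume either that $F$ and $G$ depend on disjoint sets of nodes, or that $G$ depends only on the indicators $\one_I(x_j)$. Then
\[
\Cov\big(F(X(t)),G(X(t))\big)\ge0\qquad\text{for all }t\ge0.
\]
In particular, the covariance signs \eqref{eq:signs} hold.
\end{theorem}

\begin{pf}
For row vectors $\rho=(\rho_1,\dots,\rho_n)$ and a function $H$ of the configuration, define the multilinear form $H[\rho]=\sum_xH(x)\prod_i\rho_i(x_i)$. By checking product functions, we see that
\begin{equation}\label{eq:direction}
H[\rho]\le0\quad\text{if }H\in\cK,\ \rho_i\in\cD_i,\text{ and }\rho_j\ge0\text{ for all }j\ne i .
\end{equation}

\emph{Step 1: a process of probability vectors.}
We construct a process $\rho(s)$ in which each $\rho_i$ is either $\ee_I$ or a probability vector vanishing at $I$. Put $y_i=\rho_i(I)\in\{0,1\}$. Since $I$ is the only affector, the rates \eqref{eq:rate} are determined by $s$ and $y$. Set
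\[
Q_i^y=\Qb_i+\sum_\tau(B_i^\tau-\lambda_i^\tau)N_i^\tau .
\]
As $I$ is not susceptible, $\ee_IQ_i^y=\ee_I\Qb_i=\delta_i(r_i-\ee_I)$, where $\delta_i$ is the exit rate of $I$ and $r_i$ is the law of the compartment entered on exit. The dynamics are these.
\begin{itemize}
\item If $y_i=1$, then $\rho_i$ stays at $\ee_I$ until it jumps to $r_i$, which it does at rate $\delta_i$.
\item If $y_i=0$, then $\rho_i$ jumps to $\ee_I$ at rate $\kappa_i=\rho_iQ_i^y\one_I$. Until then it follows
\begin{equation}\label{eq:flow}
\dot\rho_i=\rho_iQ_i^y-\kappa_i(\ee_I-\rho_i).
\end{equation}
\end{itemize}
Equation \eqref{eq:flow} is the normalized forward equation of the chain killed on entering $I$, so its solution remains a probability vector vanishing at $I$. The jump rates are bounded. Initially, take $y_i(0)=\one_I(x_i(0))$, and when $y_i(0)=0$ let $\rho_i(0)$ be the law of $x_i(0)$ given $x_i(0)\ne I$.

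In both cases, the drift of $\rho_i$ plus its jump rate times its jump equals $\rho_iQ_i^y$. Since $H[\rho]$ is linear in $\rho_i$, the generator of $\rho$ sends $H[\rho]$ to
\[
\sum_iH[\rho_1,\dots,\rho_iQ_i^y,\dots,\rho_n]=(L_sH)[\rho].
\]
This equality holds because the rates are constant on the support of $\bigotimes_i\rho_i$. Dynkin's formula and the backward equation now show that
\[
M^H_s=(P_{s,t}H)[\rho(s)],\qquad0\le s\le t,
\]
is a bounded martingale, with paths of finite variation. In particular,
\begin{equation}\label{eq:intertwine}
\E\,H[\rho(t)]=\E\,(P_{0,t}H)[\rho(0)]=\E\,H(X(t))\qquad\text{for every }H.
\end{equation}

\emph{Step 2: the direction of the jumps.}
We claim that $d=\ee_I-\rho_i$ lies in $\cD_i$ throughout each maximal interval on which $y_i=0$. At the start of such an interval, $d$ is either a convex combination of vectors $\ee_I-\ee_c$ with $c\in\cC_i^0$, or it is $\ee_I-r_i=-\ee_I\Qb_i/\delta_i$. Both lie in $\cD_i$ by (T2). During the interval, \eqref{eq:flow} gives
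\[
\dot d=d\,\Qb_i+\sum_\tau(B_i^\tau-\lambda_i^\tau)\,dN_i^\tau+\kappa_i\,d-\ee_I\Qb_i .
\]
Along a sample path, we regard $\lambda_i^\tau\le B_i^\tau$ and $\kappa_i\ge0$ as given functions of time. For $\tau=(c\to c')$ and $d\in\cD_i$ we have $d(c)\le0$, so (T1) gives
\[
dN_i^\tau=-d(c)\,(\ee_{c'}-\ee_c)\in\cD_i .
\]
The forcing term $-\ee_I\Qb_i$ lies in $\cD_i$ by (T2). The claim follows from the invariance principle.

Consequently, each jump of $\rho$ changes one coordinate $i$. The increment lies in $\cD_i$ if $y_i$ rises, and in $-\cD_i$ if $y_i$ falls.

\emph{Step 3: the covariance.}
By Lemma~\ref{lem:cone}, $P_{s,t}F$ and $P_{s,t}G$ lie in $\cK$. By Step 2 and \eqref{eq:direction}, every jump therefore satisfies $\Delta M^F\Delta M^G\geq0$. For the same reason, $M_0^F$ and $M_0^G$ are non-increasing functions of the independent variables $y_i(0)$, so their covariance is non-negative. Hence \eqref{eq:mart} gives
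\[
\Cov\big(F[\rho(t)],G[\rho(t)]\big)\ge0 .
\]
Under the product law $\bigotimes_i\rho_i(t)$, either $F$ and $G$ are independent or $G$ is constant. In both cases $F[\rho(t)]\,G[\rho(t)]=(FG)[\rho(t)]$. Applying \eqref{eq:intertwine} to $F$, $G$ and $FG$ proves the inequality.

To obtain \eqref{eq:signs}, take $G=1-\one_I(x_j)$, and take $F=1-\one_I(x_i)$ or $F=\one_c(x_i)$ with $c\in\cS_i$.
\end{pf}

We next show that no part of the tests can be removed.

\begin{theorem}[Necessity of the Tests]\label{thm:converse}
If a node fails (T1) or (T2), then it belongs to a network of at most three nodes in which \eqref{eq:signs} fails. If it fails (T1), then it also belongs to a network of two nodes in which \eqref{eq:mfbound} fails. In both cases the rates can be taken constant in time, and all other nodes pass both tests.
\end{theorem}

\begin{pf}
We use two auxiliary nodes. A \emph{pulse} has compartments $I,R$ and a single internal transition $I\to R$, of rate $1/\theta$. A \emph{recorder} has compartments $S,I,R$, with $I$ and $R$ absorbing. It starts in $S$, moves to $R$ at rate $1/\epsilon$, and moves to $I$ at rate $\eta\,y(s)$, where $y(s)$ indicates that a watched node is in a given affector. It influences no other node. Both auxiliary nodes have the affector $I$. The pulse passes the tests because $(\ee_I-\ee_R)e^{t\Qb}\one_I=e^{-t/\theta}$. The recorder passes them because $I$ is absorbing.

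Call the given node $i$. We assume that \eqref{eq:signs} holds in all the networks below, and deduce the tests. Unless stated otherwise, the external rates of $i$ are held at their caps by exogenous pressure.

\emph{A single affector.}
Suppose $a\ne a'$ are affectors of $i$. Start $i$ in each with probability $1/2$, and let two recorders watch $a$ and $a'$. At a small time $t$, each recorder is in $I$ with probability $\eta t/2+O(t^2)$. Both are in $I$ with probability $O(t^3)$, since this takes three jumps. Their covariance is then negative, a contradiction. So $i$ has one affector $I$.

\emph{What a recorder measures.}
Fix $t>0$ and $g\in\cG_i$, and put $\psi(s)=\Cov(y(s),g(x_i(t)))$. This is a smooth function on $[0,t]$. Given the paths of the other nodes, the recorder is in $I$ at time $t$ with probability $\eta\int_0^te^{-s/\epsilon}y(s)\,ds+O(\eta^2)$. Letting $\eta\to0$ in \eqref{eq:signs} gives $\int_0^te^{-s/\epsilon}\psi(s)\,ds\ge0$. Letting $\epsilon\to0$ then gives
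\begin{equation}\label{eq:record}
\psi(0)\ge0,\qquad\text{and}\qquad\psi'(0)\ge0\ \text{ if }\psi(0)=0 .
\end{equation}

\emph{Test (T2).}
Let the recorder watch $i$. If $i$ starts from $(\ee_I+\ee_c)/2$ with $c\in\cC^0\setminus\{I\}$, then $\psi(0)=\frac14(\ee_I-\ee_c)e^{t\Qb}g$. If $i$ starts in $I$, then
\[
\psi(s)=\big(\ee_Ie^{s\Qb}\one_I\big)\;\ee_I\big(e^{(t-s)\Qb}-e^{t\Qb}\big)g ,
\]
so $\psi(0)=0$ and $\psi'(0)=-\ee_I\Qb e^{t\Qb}g$. Since $t$ and $g$ are arbitrary, \eqref{eq:record} gives (T2).

\emph{Test (T1).}
Fix $\tau=(c\to c')$ and start $i$ in $c$. Add a pulse which starts in $I$ or $R$ with equal probability, and let $y$ be its infection indicator. Let $\tau$ fire at rate $B^\tau-\zeta+\zeta y(s)$, where $0<\zeta<B^\tau$. Given the path of the pulse, node $i$ has the generator $\Qb+\zeta(1-y(s))N^\tau$. Let the recorder watch the pulse. Expanding in $\zeta$,
\[
\psi(0)=-\frac\zeta4\int_0^te^{-s/\theta}\,\ee_ce^{s\Qb}N^\tau e^{(t-s)\Qb}g\,ds+O(\zeta^2).
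\]
Divide by $\zeta\theta$, and let first $\zeta$ and then $\theta$ tend to $0$. Since $-\ee_cN^\tau=\ee_{c'}-\ee_c$, inequality \eqref{eq:record} gives (T1).

\emph{The mean-field bound.}
Now assume \eqref{eq:mfbound} in place of \eqref{eq:signs}. Use the last network without the recorder, and start the pulse in $I$. The mean-field equation of $i$ replaces $y(s)$ by its mean. The expansions in $\zeta$ therefore agree to first order, and
\[
\E\,g(x_i(t))-\phi_i(t)g=\zeta^2\!\!\iint\limits_{0<s<u<t}\!\!\Cov(y(s),y(u))\;\ee_ce^{s\Qb}N^\tau e^{(u-s)\Qb}N^\tau e^{(t-u)\Qb}g\,ds\,du+O(\zeta^3).
\]
Here $\Cov(y(s),y(u))=e^{-u/\theta}(1-e^{-s/\theta})$. Divide by $\zeta^2\theta^2$ and take the same limits. Since $(N^\tau)^2=N^\tau$, the result is $-\frac12(\ee_{c'}-\ee_c)e^{t\Qb}g$. It must be non-positive, which is (T1).
\end{pf}

\subsection{Bounding Approximations}

Suppose every node passes both tests. Let $\Pi$ be a partition of the nodes into blocks, and let $\Pi(i)$ be the block containing $i$. We define two deterministic systems. Each consists of the forward equations of the separate blocks, with all interactions inside a block kept exactly.
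\begin{itemize}
\item In the \emph{lower system}, the terms of \eqref{eq:rate} with $j\notin\Pi(i)$ are deleted.
\item In the \emph{upper system}, they are replaced by $\beta_{ij}^\tau(t,I)\,v_j(t)$. Here $v_j(t)$ is the probability of $\{x_j=I\}$ computed by the block of $j$ in the same system.
\end{itemize}
Both systems are polynomial in their states and preserve probability vectors, so they have unique global solutions. We start them at the true initial law, and denote the products of the block laws by $\underline\mu_t^\Pi$ and $\bar\mu_t^\Pi$. With blocks of at most $k$ nodes and at most $|\cC|$ compartments per node, each system has at most $n|\cC|^k$ states. For singleton blocks, the upper system is \eqref{eq:mf}.

\begin{theorem}[Nested Bounding Systems]\label{thm:bound}
Suppose every node passes (T1) and (T2), and let $\Pi'$ refine $\Pi$. Then, for all $F\in\cK$ and $t\ge0$,
\begin{equation}\label{eq:nested}
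\bar\mu_t^{\Pi'}F\le\bar\mu_t^{\Pi}F\le\E F(X(t))\le\underline\mu_t^{\Pi}F\le\underline\mu_t^{\Pi'}F .
\end{equation}
Thus the upper and lower systems bound each infection probability from above and below. In particular, \eqref{eq:mfbound} holds, and
\[
\Pr(\text{no node is in }I\text{ at time }t)\ge\prod_i\big(1-\phi_i(t)\one_I\big).
\]
\end{theorem}

\begin{pf}
The last two inequalities in \eqref{eq:nested} follow from Theorem~\ref{thm:compare}. The second is a case of the first, since the upper system with a single block is exact. It remains to prove the first.

Let $v$ and $v'$ be the infection probabilities in the upper systems of $\Pi$ and $\Pi'$. Regard their contributions to the rates as exogenous pressure. Then $\bar\mu^\Pi$ and $\bar\mu^{\Pi'}$ are the laws of two networks $Y$ and $Y'$, each of which satisfies \eqref{eq:cap}. Let $P^Y$ be the transition operator of $Y$, and put $H_i^\tau=N_i^\tau P^Y_{s,t}F$. Lemma~\ref{lem:cone} gives $H_i^\tau\in\cK$ and $0\le H_i^\tau\le\max F$.

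By \eqref{eq:duhamel}, the difference $\bar\mu_t^\Pi F-\bar\mu_t^{\Pi'}F$ is the integral over $s\in[0,t]$ of
\[
\sum_{i,\tau}\bigg(\sum_{j\in\Pi(i)\setminus\Pi'(i)}\beta_{ij}^\tau(s,I)\,\bar\mu_s^{\Pi'}\big[(v_j'-\one_I(x_j))H_i^\tau\big]+\sum_{j\notin\Pi(i)}\beta_{ij}^\tau(s,I)\,(v_j'-v_j)\,\bar\mu_s^{\Pi'}H_i^\tau\bigg).
\]
Each expectation in the first inner sum is the covariance of $1-\one_I(x_j)$ and $H_i^\tau$ under the law of $Y'(s)$. It is non-negative by Theorem~\ref{thm:cov}.

Now take $F=1-\one_I(x_k)$, for which the difference equals $v_k'(t)-v_k(t)$. It follows that $w=\max_k(v_k-v_k')^+$ satisfies $w(t)\le C\int_0^tw(s)\,ds$, where $C=\sum_{i,\tau}B_i^\tau$. Gr\"onwall's inequality gives $w=0$. Hence the second inner sum is also non-negative, for every $F\in\cK$.
\end{pf}

\begin{remark}[Control of the Stochastic Process]
Suppose the nodes pass both tests, and a schedule of transmission rates within the caps is designed on \eqref{eq:mf}. Every upper bound which the design achieves on the infection probabilities then holds for the stochastic process. By Theorem~\ref{thm:compare}, it continues to hold under any state feedback which lowers those rates further.
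\end{remark}

\section{Example Applications}\label{sec:app}

We now evaluate the tests for standard models. Each node below has one external transition, with cap $B$. The rates may vary from node to node.

\subsection{$SEIRS$ with General Latent and Immune Periods}

A \emph{cyclic node} moves externally from $S$ to a compartment $E$. It reaches its only affector $I$ after a phase-type latent time $T_L$, leaves $I$ at rate $\delta>0$, and returns to $S$ after a phase-type immune time $T_R$. Either period may be absent, and $E=I$ when $T_L=0$. The node may also be vaccinated: it moves from $S$ at rate $\xi\ge0$ to a compartment $V$, whose only exit leads to $S$ at rate $\gamma$. We allow $V$ to be one of the immune compartments. We take $\cC^0=\{S,I\}$, and write $r$ for the law of the compartment entered on leaving $I$.

Let $\tL(z)$ and $\tR(z)$ be the Laplace transforms of the laws of $T_L$ and $T_R$, and let $\tJ=\tL\tR$. Write $\tJ^\sharp=(1-\tJ)/z$ for the transform of the corresponding survival function, and define $\tL^\sharp$ and $\tR^\sharp$ likewise. Put
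\begin{equation}\label{eq:ell}
\omega=1+\frac{\xi}{z+\gamma},\qquad\ell=\frac1{(z+\delta)\omega+B+\delta B\tJ^\sharp}.
\end{equation}
The tests concern three vectors $d$. We show in the Appendix that their responses have the following transforms.
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
d& d\,e^{t\Qb}\one_I&-d\,e^{t\Qb}\one_S\\ \hline
\ee_E-\ee_S&\tL\,\omega\,\ell&(1+\delta\tJ^\sharp)\,\ell\\
\ee_I-r&(\omega+B\tJ^\sharp)\,\ell&\tR\,\ell\\
\ee_I-\ee_S&(\omega+B\tL^\sharp)\,\ell&(1+\delta\tR^\sharp)\,\ell
\end{array}
\end{equation}

\begin{theorem}[Cyclic Nodes]\label{thm:cyclic}
A cyclic node with $\xi=0$ passes both tests if and only if there is a $\nu>0$ such that
\begin{equation}\label{eq:nu}
(\nu-\delta)(\nu-B)-\xi\nu\ \ge\ \delta B\;\E\big[e^{\nu T_L}\big]\,\E\big[e^{\nu T_R}\big].
\end{equation}
If $\xi>0$ and $\gamma\ge\delta$, the condition remains sufficient.
\end{theorem}

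\begin{pf}
Put $m=\delta+B+\xi$. Let $k(t)=\delta B\Pr(T_L+T_R>t)$, where the two times are independent, so that $k$ has the transform $\hat k=\delta B\tJ^\sharp$. After division by $\nu$, condition \eqref{eq:nu} reads $\nu\ge m+\hat k(-\nu)$.

Suppose it holds. The non-negative function $\int_t^\infty e^{\nu(s-t)}k(s)\,ds$ has the transform $(\hat k(-\nu)-\hat k(z))/(z+\nu)$. Also $(z+\delta)\omega=z+\delta+\xi-\xi(\gamma-\delta)/(z+\gamma)$. Hence $1/\ell=(z+\nu)(1-\chi)$, where
\[
\chi=\frac{\hat k(-\nu)-\hat k(z)}{z+\nu}+\frac1{z+\nu}\Big(\nu-m-\hat k(-\nu)+\frac{\xi(\gamma-\delta)}{z+\gamma}\Big)
\]
is the transform of a non-negative function. For large $z$ we have $\ell=\sum_{p\ge0}\chi^p/(z+\nu)$, so $\ell$ is also the transform of a non-negative function. Each entry of \eqref{eq:table} is $\ell$ times the transform of a non-negative measure. Both tests follow.

Conversely, let $\xi=0$, suppose both tests hold, and suppose no $\nu$ satisfies \eqref{eq:nu}. At least one period is present, since otherwise $\nu=\delta+B$ would do. Let $-\alpha<0$ be the larger of the abscissas of convergence of $\tL$ and $\tR$. The failure of \eqref{eq:nu} gives $1/\ell(z)=z+m+\hat k(z)>0$ for all real $z>-\alpha$.

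Assume first that $-\alpha$ is the abscissa of $\tR$, so that $\tR(z)\to\infty$ as $z\downarrow-\alpha$. The rational function
\[
\tL\ell=\frac{z}{(z+\delta)(z+B)/\tL-\delta B\tR}
\]
has no pole in $(-\alpha,\infty)$. It tends to $0$ as $z\downarrow-\alpha$, because $\tL\ge1$ on $(-\alpha,0)$. But by (T1) and \eqref{eq:table}, it is the transform of a non-negative, non-zero function. By the singularity theorem of Section~\ref{sec:prelim}, this transform converges on $(-\alpha,\infty)$. It is therefore positive and non-increasing there, a contradiction.

If $-\alpha$ is the abscissa of $\tL$, exchange $\tL$ and $\tR$ in this argument. The function $\tR\ell$ is the transform of a non-negative function by (T2).
\end{pf}

For $SIS$, the value $\nu=\delta+B$ satisfies \eqref{eq:nu} for every cap, and we recover the classical inequalities. For $SEIS$ with an exponential latent time of rate $\sigma$, the condition is $\nu\ge\delta+B+\delta B/(\sigma-\nu)$ for some $\nu\in(0,\sigma)$. Optimizing over $\sigma-\nu$ shows that this is equivalent to
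\[
\sqrt\sigma\ge\sqrt B+\sqrt\delta .
\]

\subsection{$SIRS$}

An $SIRS$ node has the external transition $S\to I$. Its internal transitions $I\to R$, $R\to S$ and $S\to R$ have rates $\delta,\gamma,\xi\ge0$. We now permit all three initial compartments.

\begin{cor}[Exact Criterion for $SIRS$]\label{cor:sirs}
An $SIRS$ node passes (T1) if and only if
\begin{equation}\label{eq:sirs}
\xi\ge\delta,\qquad\text{or}\qquad\xi<\delta\ \text{ and }\ \sqrt\gamma\ge\sqrt B+\sqrt{\delta-\xi}.
\end{equation}
In that case it also passes (T2). Hence \eqref{eq:signs} and \eqref{eq:mfbound} hold in every network of nodes satisfying \eqref{eq:sirs}. For a node violating \eqref{eq:sirs}, each of them fails in a network of the kind given by Theorem~\ref{thm:converse}.
\end{cor}

\begin{pf}
Put $q(z)=(z+\delta)(z+\gamma+\xi)+B(z+\gamma+\delta)$. We use \eqref{eq:table} with $\tL=1$ and $\tR=\gamma/(z+\gamma)$; the formulas extend to vanishing rates by continuity. The two responses of $\ee_I-\ee_S$ have the transforms $(z+\gamma+\xi)/q$ and $(z+\gamma+\delta)/q$. Those of $\ee_I-\ee_R$ have the transforms $(z+\gamma+\xi+B)/q$ and $\gamma/q$.

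If $q$ has non-real roots, the first response oscillates and (T1) fails. If it has real roots $z_1\ge z_2$, then
\[
\frac{z+a}{q}=\frac1{z-z_2}+\frac{z_1+a}{(z-z_1)(z-z_2)} .
\]
The second term dominates at large times unless it vanishes. So this is the transform of a non-negative function exactly when $z_1\ge-a$. Thus (T1) holds exactly when the roots are real and $z_1\ge-\gamma-\min\{\xi,\delta\}$. In that case all four responses are non-negative, which gives (T2).

If $\xi\ge\delta$, then $q(-\gamma-\delta)=-\gamma(\xi-\delta)\le0$, so the condition on the roots holds. If $\xi<\delta$, then $q(-\gamma-\xi)=B(\delta-\xi)>0$, so the condition asks that both roots be real and exceed $-\gamma-\xi$. Their mean is $-(\gamma+\xi+\delta+B)/2$, and the discriminant of $q$ is $(\gamma+\xi-\delta-B)^2-4B(\delta-\xi)$. The condition is therefore $\gamma+\xi-\delta-B\ge2\sqrt{B(\delta-\xi)}$, which is \eqref{eq:sirs}.
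\end{pf}

The criterion does not require weak edges or a subcritical epidemic. With $\xi=0$ and $\gamma=9\delta$, for example, it admits every network whose incoming weights sum to at most $4\delta$ at each node.

On a graph of maximum degree $\Delta$ with a common edge rate $\beta$, we may take $B=\beta\Delta$. Corollary~\ref{cor:sirs} then proves the conjecture of \cite{OB}, for independent initial states, whenever \eqref{eq:sirs} holds. Our counterexamples use directed edges and unequal nodes, so they do not decide the remaining cases of that conjecture for identical nodes on undirected graphs.

When \eqref{eq:sirs} fails, one change to the mean-field model restores the upper bound.

\begin{cor}[A Bounding System for All $SIRS$ Rates]\label{cor:all}
Consider any network of $SIRS$ nodes. At each node violating \eqref{eq:sirs}, let $\gamma_i^*=(\sqrt{B_i}+\sqrt{\delta_i-\xi_i})^2$, and elsewhere let $\gamma_i^*=\gamma_i$. Let $\phi^*$ solve \eqref{eq:mf} with the rates $\gamma_i^*$. Then the original process satisfies $\Pr(x_k(t)=I)\le\phi_k^*(t)\one_I$ for all $k$ and $t\geq0$.
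\end{cor}

\begin{pf}
Let $L$ and $P$ belong to the network with rates $\gamma_i^*$, and let $L'$ be the original generator. Put $G_s=P_{s,t}F$, where $F=1-\one_I(x_k)$. For a node $i$, consider $D_s^i=G_s|_{x_i=R}-G_s|_{x_i=S}$ as a function of the other nodes. Then $D_t^i=0$, and the backward equation gives
\[
-\partial_sD_s^i=L_s^{-i}D_s^i-(\gamma_i^*+\xi_i)D_s^i+\lambda_i\big(G_s|_{x_i=S}-G_s|_{x_i=I}\big).
\]
Here $L_s^{-i}$ is the generator of the other nodes while $i$ is not infectious. The last term is non-negative by Lemma~\ref{lem:cone}, so $D_s^i\ge0$ by variation of constants. Therefore
\[
(L_s-L_s')G_s=-\sum_i(\gamma_i^*-\gamma_i)\one_R(x_i)D_s^i\le0 .
\]
By \eqref{eq:duhamel}, the modified network has the larger infection probability at $k$. Theorem~\ref{thm:bound} bounds that probability by $\phi_k^*(t)\one_I$.
\end{pf}

\subsection{$SEIV$}

The $SEIV$ node of \cite{WNPP} has the external transition $S\to E$. Its internal transitions $E\to I$, $I\to V$, $V\to S$ and $S\to V$ have rates $\sigma,\delta,\gamma>0$ and $\xi\geq0$. The simulations in \cite{WNPP} suggested that its mean-field model might act as a bound.

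\begin{cor}[Criteria for $SEIV$]\label{cor:seiv}
\leavevmode
\begin{enumerate}
\item If $\cA=\{I\}$, $\cC^0=\{S,I\}$ and $\min\{\sigma,\gamma\}\ge3(\delta+B+\xi)$, the node passes both tests.
\item If $\cA=\{E\}$, $\cC^0=\{S,E\}$ and $\min\{\delta,\gamma\}\ge3(\sigma+B+\xi)$, the node passes both tests.
\item If $\cA=\{E,I\}$ and $\min\{\delta,\gamma\}\ge3(\sigma+B+\xi)$, the node passes (T1).
\end{enumerate}
\end{cor}

\begin{pf}
For 1), put $m=\delta+B+\xi$ and $\nu=2m$. The left side of \eqref{eq:nu} is $2m^2+\delta B$, which is at least $9\delta B$ because $m^2\geq4\delta B$. Each expectation on the right is at most $3$, so Theorem~\ref{thm:cyclic} applies.

For 2), the node is cyclic with affector $E$, no latent period, and an immune period spent in $I$ and then $V$. The same calculation applies with $\sigma$ and $\delta$ exchanged.

For 3), let $d(t)=(\ee_E-\ee_S)e^{t\Qb}$. By 2), $d(t)\one_E\ge0\ge d(t)\one_S$. It follows that $d(t)\one_I=\sigma\int_0^te^{-\delta(t-s)}d(s)\one_E\,ds\ge0$.
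\end{pf}

In the first two cases, the mean-field model is a bounding system. The second describes a disease which spreads only before detection. In the third case, Theorem~\ref{thm:compare} gives monotonicity in the transmission rates, while Theorem~\ref{thm:converse} shows that the covariance signs can fail when $E$ and $I$ transmit along different edges.

\section{Summary and Future Work}

For networks with capped pressure and independent initial states, we have characterized the nodes which guarantee the covariance signs of $SIS$. The characterization involves only the impulse responses of one node at its caps. Nodes which pass it need not be attractive, yet their networks are monotone in the transmission rates and have infection probabilities bounded by the mean-field model. For the cyclic models without vaccination, it requires latent and immune periods which are short compared with both $1/\delta$ and $1/B$.

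Three questions remain open. First, we have shown that (T1) is necessary for the mean-field bound and that (T1) with (T2) is sufficient. These conditions coincide for $SIRS$, but we do not know the exact condition in general. Second, our counterexample for several affectors gives them different edges, so it leaves open the case in which their weights are proportional. Third, identical nodes on a fixed undirected graph may satisfy the inequalities on a larger set of rates than the one found here.

\appendix[Responses of a Cyclic Node]

Let $p_{cc'}(z)$ be the Laplace transform of $\ee_ce^{t\Qb}\one_{c'}$, and let $p_{rc'}$ be the same quantity for the initial law $r$. At the cap, the node leaves $S$ by infection at rate $B$, after which its return time has the transform $\delta\tJ/(z+\delta)$. It leaves by vaccination at rate $\xi$, after which its return time has the transform $\gamma/(z+\gamma)$. Renewal at $S$ and \eqref{eq:ell} give
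\[
p_{SS}=\Big(z\omega+B-\frac{\delta B\tJ}{z+\delta}\Big)^{-1}=\frac{(z+\delta)\ell}z,
\qquad
p_{SI}=p_{SS}\frac{B\tL}{z+\delta}=\frac{B\tL\ell}z .
\]
Splitting the path at its first visit to $S$ gives $p_{rc}=\tR\,p_{Sc}$ for $c\in\{S,I\}$, and
\[
p_{IS}=\frac{\delta\tR}{z+\delta}\,p_{SS}=\frac{\delta\tR\ell}z,
\qquad
p_{II}=\frac{1+\delta\tR\,p_{SI}}{z+\delta}=\frac{(z\omega+B)\ell}z .
\]
Splitting it at its first visit to $I$ gives $p_{Ec}=\tL\,p_{Ic}$ for $c\in\{S,I\}$. Taking differences of these expressions yields \eqref{eq:table}.

\begin{thebibliography}{99}

\bibitem{WNPP} N.~J. Watkins, C.~Nowzari, V.~M. Preciado, and G.~J. Pappas, ``Deterministic bounding systems for stochastic compartmental spreading processes,'' arXiv:1507.05208, 2015.

\bibitem{Harris77} T.~E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{Ann. Probab.}, vol.~5, 1977.

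\bibitem{Liggett} T.~M. Liggett, ``Conditional association and spin systems,'' arXiv:math/0507392, 2005.

\bibitem{FoxallAdd} E.~Foxall, ``Duality and complete convergence for multi-type additive growth models,'' arXiv:1410.4809, 2014.

\bibitem{VOK} P.~Van Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, 2009.

\bibitem{CVM} E.~Cator and P.~Van Mieghem, ``Nodal infection in Markovian susceptible-infected-susceptible and susceptible-infected-removed epidemics on networks are non-negatively correlated,'' \emph{Phys. Rev. E}, vol.~89, 2014.

\bibitem{SimonKiss} P.~L. Simon and I.~Z. Kiss, ``On bounding exact models of epidemic spread on networks,'' arXiv:1704.01726, 2017.

\bibitem{RRV} P.~M. Rodriguez, A.~Rold\'an-Correa, and L.~A. Valencia, Comment on \cite{CVM}, arXiv:1807.06909, 2018.

\bibitem{Tzioufas} A.~Tzioufas, ``A note on monotonicity of spatial epidemic models,'' arXiv:1405.7580, 2014.

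\bibitem{FoxallSEIS} E.~Foxall, ``The SEIS model, or, the contact process with a latent stage,'' arXiv:1410.4805, 2014.

\bibitem{LamNguyen} P.~Lam and O.~Nguyen, ``Supercriticality of the SIRS on random networks,'' arXiv:2604.28150, 2026.

\bibitem{OB} S.~Ottaviano and S.~Bonaccorsi, ``Some aspects of the Markovian SIRS epidemic on networks and its mean-field approximation,'' arXiv:1912.11287, 2019.

\bibitem{WNP} N.~J. Watkins, C.~Nowzari, and G.~J. Pappas, ``Robust economic model predictive control of continuous-time epidemic processes,'' arXiv:1707.00742, 2017.

\bibitem{KH} D.~Keliger and I.~Horv\'ath, ``Accuracy criterion for mean field approximations of Markov processes on hypergraphs,'' arXiv:2201.02041, 2022.

\bibitem{OMK} Y.~Ohta, H.~Maeda, and S.~Kodama, ``Reachability, observability, and realizability of continuous-time positive systems,'' \emph{SIAM J. Control Optim.}, vol.~22, 1984.

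\bibitem{AngeliSontag} D.~Angeli and E.~D. Sontag, ``Monotone control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.

\bibitem{GM} M.~G{\l}uchowski and G.~Menz, ``Ergodicity without monotonicity: patch-positive spin systems,'' arXiv:2611.17861, 2026.

\bibitem{CF} F.~Confortola and M.~Fuhrman, ``Filtering of continuous-time Markov chains with noise-free observation and applications,'' \emph{Stochastics}, vol.~85, 2013.

\bibitem{RogersPitman} L.~C.~G. Rogers and J.~W. Pitman, ``Markov functions,'' \emph{Ann. Probab.}, vol.~9, 1981.

\bibitem{Harris60} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.

\bibitem{Widder} D.~V. Widder, \emph{The Laplace Transform}. Princeton University Press, 1941.

\end{thebibliography}
\end{document}
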